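\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\y}{\mathbf{y}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Wald}{\mathbf{Wald}}
\newcommand{\vt}{\vartheta}
\newcommand{\hvt}{\widehat{\vartheta}}
\newcommand{\Ey}{E_{\mathbf{y}}}

\begin{document}

\title{\textbf{A Simple Proof for the Wald Test Based on MCMC Outputs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li, Liu, Yu and Zeng (2018)
that their posterior test statistic, once centered, is asymptotically
equivalent to the Wald statistic and has a $\chi^2$ limit. The proof has three
features. First, it rests on a single identity for the score. Evaluated at the
true value, the identity gives the limit law of the maximum likelihood
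estimator. Integrated by parts, it gives the posterior mean and covariance.
Second, it needs no Bernstein--von Mises theorem, Laplace expansion or Gaussian
integral. The only limit theorems quoted are the uniform ergodic theorem and
the martingale central limit theorem. Third, it improves the remainder from
$o_p(1)$ to $O_p(n^{-1/2})$. Linear restrictions are covered by the same
argument.
\end{abstract}

\section{Introduction}

Many latent variable models in economics and finance are estimated by Markov
chain Monte Carlo (MCMC), because simulating from their posterior is easier
than maximizing their likelihood. It is then natural to test a point null
hypothesis with the same draws. Bayes factors are poorly suited to this task,
since they require marginal likelihoods and are exposed to the
Jeffreys--Lindley paradox.

Decision theory has supplied several alternatives. Bernardo and Rueda (2002)
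used a Kullback--Leibler loss, Li and Yu (2012) a loss taken from the EM
algorithm, and Li, Zeng and Yu (2014, LZY hereafter) a difference of deviances.
These statistics are not pivotal in general. The statistic of Li, Liu and Yu
(2015) is asymptotically pivotal, but it requires the score. Li, Liu, Yu and
Zeng (2018, LLYZ hereafter) introduced a statistic that uses only the posterior
mean and covariance; Liu, Li, Yu and Zeng (2022) also treat misspecified
models. Theorem 3.1 of LLYZ states that the centered statistic equals the Wald
statistic up to $o_p(1)$. Its proof compares the posterior mode, the posterior
mean and the maximum likelihood estimator (MLE). The essential step, an
expansion of the first two posterior moments, is quoted from LZY.

The usual way to obtain these moments is to approximate the whole posterior by
a normal law; see Bickel and Yahav (1969), Johnson (1970), Chen (1985) and
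Chernozhukov and Hong (2003). Miller (2021) gives a concise version based on
dominated convergence. Its conclusion is in total variation, so it must be
repeated with a quadratic weight to reach the covariance.

Another line of work uses integration by parts. Woodroofe (1992) and Weng and
Tsai (2008) apply Stein's identity after a data-dependent change of variables.
Two papers are closest to our method. Dehaene and Barthelm\'e (2015) obtain
posterior moments directly by integration by parts. They treat a scalar,
strongly log-concave posterior and control the Taylor remainders with the
Brascamp--Lieb inequality. Rosa (2026) proves semiparametric Bernstein--von
Mises theorems by integrating by parts along a vector field, with a smooth
cutoff, and expresses the posterior bias through the prior-weighted divergence
of that field.

In this paper we use a field for which there is no Taylor remainder. Let
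$\ell_n$ be the log-likelihood and $\hvt$ the MLE. The classical mean value
expansion of the score can be written as
\begin{equation}\label{key}
n(\vt-\hvt)=-K_n(\vt)\nabla\ell_n(\vt),
\end{equation}
where $K_n(\vt)^{-1}$ is the average of $-\nabla^2\ell_n/n$ over the segment
from $\hvt$ to $\vt$. This identity is already the standard route to the
$\chi^2$ limit of the Wald statistic. Our observation is that it also settles
the Bayesian half of the theorem. Since $e^{\ell_n}\nabla\ell_n=\nabla
e^{\ell_n}$, one integration by parts turns (\ref{key}) into formulas for both
posterior moments. The shape of the posterior never has to be determined.

Section 2 fixes the notation. Section 3 gives the assumptions and the theorem,
Section 4 treats linear restrictions, and Section 5 concludes. The proofs are
in the Appendix.

\section{Bayesian Analysis of the Model}

Let $\y=(y_1,\dots,y_n)$ be the data and $\vt\in\Theta\subset\mathbb{R}^d$ the
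parameter. Let $g_t(\vt)=\log f_t(y_t|x_t,\vt)$ be the conditional log-density
of $y_t$ given the covariates and the past, with any latent variables
integrated out. Write $\ell_n=\sum_{t=1}^n g_t$, and let $\pi=e^{\gamma}$ be
the prior density. Posterior expectations are
\[
\Ey[h]=\frac{\int_\Theta h\,\pi e^{\ell_n}\,d\vt}
            {\int_\Theta \pi e^{\ell_n}\,d\vt},
\]
while $E$ refers to the law of the data. The posterior mean and covariance,
both by-products of MCMC, are
\[
\bar\vt=\Ey[\vt],\qquad V=\Ey[(\vt-\bar\vt)(\vt-\bar\vt)'].
\]
The MLE $\hvt$ is any measurable maximizer of $\ell_n$ over $\Theta$. The
Hessian of the log posterior is
$\ddot{\mathcal{L}}_n=\nabla^2\ell_n+\nabla^2\gamma$.

\section{Bayesian Hypothesis Testing from Posterior Moments}

\subsection{The statistic for a point null hypothesis}

Split $\vt=(\theta',\psi')'$, where $\theta$ has dimension $p$ and $\psi$ is a
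nuisance parameter. The subscript $\theta\theta$ denotes the leading $p\times p$
block of a matrix. For $H_0:\theta=\theta_0$ against $H_1:\theta\ne\theta_0$,
the statistic of LLYZ is the posterior expected loss
\[
\T(\y,\theta_0)=\Ey\big[(\theta-\theta_0)'V_{\theta\theta}^{-1}
(\theta-\theta_0)\big].
\]
As they note when computing its numerical standard error, expanding the square
around $\bar\theta$ gives
\begin{equation}\label{T}
\T(\y,\theta_0)-p=(\bar\theta-\theta_0)'V_{\theta\theta}^{-1}
(\bar\theta-\theta_0).
\end{equation}
They compare it with
\[
\Wald=(\widehat\theta-\theta_0)'
\Big\{\big[-\ddot{\mathcal{L}}_n(\hvt)^{-1}\big]_{\theta\theta}\Big\}^{-1}
(\widehat\theta-\theta_0).
\]

\subsection{Large sample theory for the statistic}

Let $\vt_0$ be the true value, $Q(\vt)=Eg_t(\vt)$ and
$J=-E\nabla^2g_t(\vt_0)$. We work under the following conditions.

\begin{assumption}\label{a1}
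$\Theta$ is compact and $\vt_0$ lies in its interior.
\end{assumption}

\begin{assumption}\label{a2}
The random functions $g_t$ form a stationary ergodic sequence. They are three
times differentiable on an open set containing $\Theta$, and
$M_t=\max_{0\le j\le3}\sup_{\Theta}\|\nabla^jg_t\|$ has a finite mean.
\end{assumption}

\begin{assumption}\label{a3}
The prior density $\pi$ is continuous and positive on $\Theta$, and $\gamma$
has bounded first and second derivatives near $\vt_0$.
\end{assumption}

\begin{assumption}\label{a4}
The model is identified and correctly specified, in the following sense.
(i) $\vt_0$ is the only maximizer of $Q$, and $J$ is positive definite.
(ii) The scores $\nabla g_t(\vt_0)$ are martingale differences with covariance
matrix $J$.
\end{assumption}

\begin{remark}
Assumptions \ref{a1}, \ref{a2} and \ref{a3} are what we use from Assumptions 6,
7--9 and 10--11 of LLYZ, respectively, with their $s_1=s_2=s_3=3$. We read
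their stationarity and mixing conditions in the usual way, as making $\{g_t\}$
stationary and ergodic, and their Assumption 11 as a bound on the derivatives
of $\gamma$. We do not need their mixing rate or their moments of order above
two. Nor do we impose their Assumptions 1--5 on the posterior mode and tails.
\end{remark}

\begin{remark}
Assumption \ref{a4} spells out the standard likelihood theory that LLYZ take
for granted. Their appendix uses without proof that
$\hvt-\vt_0=O_p(n^{-1/2})$, that
$\ddot{\mathcal{L}}_n(\hvt)^{-1}=O_p(n^{-1})$, and that $\Wald$ has a $\chi^2$
limit. We derive these facts below.

The theorem is false if this assumption is left out. Take independent
$y_t\sim N(\theta^2,1)$ and a uniform prior on $[-2,2]$. The posterior is
symmetric, so $\T-1=\theta_0^2/V$ with $V\le4$. If $\theta_0=1$, then $Q$ has
two maximizers and $\T-1\ge1/4$. If $\theta_0=0$, then $J=0$ and $\T-1=0$.
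Neither case has a $\chi^2$ limit. As for part (ii), fitting $N(\theta,1)$ to
$N(0,2)$ data gives $\Wald$ the limit $2\chi^2(1)$.
\end{remark}

The following is Theorem 3.1 of LLYZ, with a rate in place of $o_p(1)$.

\begin{theorem}\label{thm1}
Suppose that Assumptions \ref{a1}--\ref{a4} hold. Then, almost surely,
\begin{equation}\label{moments}
\bar\vt=\hvt+O(n^{-1}),\qquad
nV=\big[-n^{-1}\nabla^2\ell_n(\hvt)\big]^{-1}+O(n^{-1/2}).
\end{equation}
If $H_0$ is true, then
\[
\T(\y,\theta_0)-p=\Wald+O_p(n^{-1/2})\overset{d}{\longrightarrow}\chi^2(p).
\]
\end{theorem}

\begin{remark}
The shortest alternative known to us is the dominated convergence argument
with a quadratic weight. Like our proof, it needs consistency, the expansion
(\ref{key}) for the MLE, and the algebra of (\ref{T}). In addition it needs a
change of scale, the pointwise limit of the rescaled likelihood, an integrable
envelope, the limit of the normalizing constant, and the Gaussian moments.
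Equation (\ref{ibp}) in the Appendix replaces these five steps. To do so it
uses a third derivative of the likelihood and a first derivative of the prior,
both of which LLYZ assume.
\end{remark}

\begin{remark}
The order $n^{-1/2}$ is attained. Take independent $y_t\sim N(\theta,1)$,
$\theta_0=0$ and $\pi\propto e^{\theta}$ on $[-1,1]$. The posterior is
$N(\bar y+1/n,1/n)$ truncated to $[-1,1]$. Hence $\T-1-\Wald=2\bar y+1/n$, up
to an exponentially small term. Remark 3.14 of LLYZ has a similar calculation
for a normal prior. Expansions such as (\ref{moments}) are classical under
stronger smoothness (Johnson, 1970); our contribution is the derivation.
\end{remark}

\section{The Extension to Linear Restrictions}

Consider now $H_0:R\vt=r$, where $R$ is an $m\times d$ matrix of rank $m$. The
two statistics become
\begin{align*}
\T(\y,r)&=\Ey\big[(R\vt-r)'(RVR')^{-1}(R\vt-r)\big],\\
\Wald&=(R\hvt-r)'\big[-R\ddot{\mathcal{L}}_n(\hvt)^{-1}R'\big]^{-1}(R\hvt-r).
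\end{align*}
Because (\ref{moments}) concerns the whole parameter vector, it also yields
Theorem 4.1 of LLYZ.

\begin{theorem}\label{thm2}
If Assumptions \ref{a1}--\ref{a4} hold and $R\vt_0=r$, then
\[
\T(\y,r)-m=\Wald+O_p(n^{-1/2})\overset{d}{\longrightarrow}\chi^2(m).
\]
\end{theorem}

\section{Conclusion}

The statistic of LLYZ depends on the posterior through two moments only, and
these can be found without approximating the posterior distribution. One
integration by parts extracts them from the score expansion that underlies the
classical Wald test. This proves the equivalence of the two tests and shows
that the statistics differ by $O_p(n^{-1/2})$ after centering.

\section{Appendix}

We quote two limit theorems.

\begin{description}
\item[(E)] Let $\{v_t\}$ be a stationary ergodic sequence of continuous random
functions from the compact set $\Theta$ to a Euclidean space, with
$E\sup_\Theta\|v_t\|<\infty$. Then, almost surely, $n^{-1}\sum_{t=1}^nv_t$
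converges uniformly to the continuous function $Ev_t$ (Ranga Rao, 1962;
Straumann and Mikosch, 2006, Theorem 2.7).

\item[(C)] Let $\{s_t\}$ be a stationary ergodic sequence of martingale
differences with finite covariance matrix $J$. Then
$n^{-1/2}\sum_{t=1}^ns_t\overset{d}{\to}N(0,J)$ (Billingsley, 1961, with the
Cram\'er--Wold device).
\end{description}

\subsection{Proof of Theorem \ref{thm1}}

Fix a sample path on which the convergence in (E) holds for $g_t$,
$\nabla^2g_t$ and $M_t$. Until the end of Step 4, statements hold for all large
$n$, and the constants in $O(\cdot)$ may depend on the path but not on $n$ or
$\vt$. All balls are centered at $\vt_0$ and lie in the interior of $\Theta$.

\medskip\noindent\emph{Step 1: Consistency.}
We follow Wald (1949). Let $U$ be an open ball. Since $Q$ is continuous with
unique maximizer $\vt_0$, there are a smaller ball $U_0$ and $c>0$ such that
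$\inf_{U_0}Q-\sup_{\Theta\setminus U}Q>c$. By uniform convergence,
$\inf_{U_0}\ell_n-\sup_{\Theta\setminus U}\ell_n>cn$. Therefore
\begin{equation}\label{tail}
\hvt\in U,\qquad
\Ey[1_{\Theta\setminus U}]\le e^{-cn}\,\frac{\int_\Theta\pi}{\int_{U_0}\pi}.
\end{equation}
In particular, $\hvt\to\vt_0$ and $\nabla\ell_n(\hvt)=0$.

\medskip\noindent\emph{Step 2: The score identity.}
Since $J$ is positive definite, (E) gives an open ball $B$ and $\lambda>0$ such
that $-\nabla^2\ell_n/n\ge\lambda I$ on $B$. Take $B$ small enough for the
bounds of Assumption \ref{a3} to hold on it. Write $u=\vt-\hvt$, and for
$\vt\in B$ put
\[
A_n(\vt)=-\frac1n\int_0^1\nabla^2\ell_n(\hvt+su)\,ds\ \ge\ \lambda I,
\qquad K_n=A_n^{-1}.
\]
The fundamental theorem of calculus gives $\nabla\ell_n=-nA_nu$, so (\ref{key})
holds on $B$. The partial derivatives $\partial_kA_n$ are
$O(n^{-1}\sum_tM_t)=O(1)$. Hence $K_n$ and
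$\partial_kK_n=-K_n(\partial_kA_n)K_n$ are $O(1)$ on $B$. Since $\hvt\to\vt_0$,
(E) also shows that both $K_n(\vt_0)$ and
\[
\widehat K=K_n(\hvt)=\big[-n^{-1}\nabla^2\ell_n(\hvt)\big]^{-1}
\]
converge to $J^{-1}$.

\medskip\noindent\emph{Step 3: Integration by parts.}
The device is familiar from the method of stationary phase (H\"ormander, 1983,
Section 7.7); Rosa (2026) uses it for posteriors in this localized form. Fix a
smooth function $\eta$ with compact support in $B$ that equals one near
$\vt_0$, and extend $\eta K_n$ by zero outside $B$. For a smooth scalar
function $f$, (\ref{key}) gives
\[
n\,\eta f u\,\pi e^{\ell_n}=-f\pi\,\eta K_n\nabla e^{\ell_n}.
\]
The factor $f\pi\eta K_n$ is Lipschitz with compact support in $B$, so we may
integrate by parts without a boundary term. Dividing by
$\int_\Theta\pi e^{\ell_n}$, we get
\begin{equation}\label{ibp}
n\Ey[\eta fu]=\Ey[\eta K_n\nabla f+fb_n],
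\end{equation}
where the vector $b_n$ vanishes outside $B$ and has entries
\[
b_{n,i}=\sum_{k=1}^d
\big\{\partial_k(\eta K_{n,ik})+\eta K_{n,ik}\,\partial_k\gamma\big\}=O(1).
\]

Take $f=1$, and then $f=u_1,\dots,u_d$. Since $u$ is bounded, (\ref{tail})
shows that deleting $\eta$ on the left of (\ref{ibp}) costs $O(ne^{-cn})$. On
the right, $\eta K_n=\widehat K+O(\|u\|)$, because $\eta K_n$ has $O(1)$
derivatives and $\eta(\hvt)=1$. Thus
\[
n\Ey[u]=O(1),\qquad
n\Ey[uu']=\widehat K+O(\Ey\|u\|)+O(ne^{-cn}).
\]
The right side of the second equation is bounded, so taking the trace gives
$\Ey\|u\|\le(\Ey\|u\|^2)^{1/2}=O(n^{-1/2})$. Since $\bar\vt-\hvt=\Ey[u]$ and
$V=\Ey[uu']-\Ey[u]\Ey[u]'$, this proves (\ref{moments}).

\medskip\noindent\emph{Step 4: The two statistics.}
Put $\xi_n=\sqrt n(\widehat\theta-\theta_0)$ and
$S_n=\widehat K_{\theta\theta}$. Then $S_n$ converges to the positive definite
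matrix $S=(J^{-1})_{\theta\theta}$. By Assumption \ref{a3},
\[
-n\ddot{\mathcal{L}}_n(\hvt)^{-1}
=\big[\widehat K^{-1}-n^{-1}\nabla^2\gamma(\hvt)\big]^{-1}
=\widehat K+O(n^{-1}).
\]
Together with (\ref{T}) and (\ref{moments}), this yields
\begin{align*}
\Wald&=\xi_n'\big[S_n^{-1}+O(n^{-1})\big]\xi_n,\\
\T(\y,\theta_0)-p&=\big[\xi_n+O(n^{-1/2})\big]'
\big[S_n^{-1}+O(n^{-1/2})\big]\big[\xi_n+O(n^{-1/2})\big].
\end{align*}
So, on almost every path, both quantities equal
\[
\xi_n'S_n^{-1}\xi_n+O\big(n^{-1/2}(1+\|\xi_n\|^2)\big).
\]

Finally, evaluate (\ref{key}) at $\vt_0$. By (C) and Slutsky's lemma,
\[
\sqrt n(\hvt-\vt_0)=K_n(\vt_0)\,n^{-1/2}\nabla\ell_n(\vt_0)
\overset{d}{\longrightarrow}N(0,J^{-1}).
\]
Under $H_0$ it follows that $\xi_n\overset{d}{\to}N(0,S)$. The remainder above
is therefore $O_p(n^{-1/2})$, and
$\xi_n'S_n^{-1}\xi_n\overset{d}{\to}\chi^2(p)$. \qed

\subsection{Proof of Theorem \ref{thm2}}

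Expanding the square around $R\bar\vt$ gives
\[
\T(\y,r)-m=(R\bar\vt-r)'(RVR')^{-1}(R\bar\vt-r).
\]
Repeat Step 4 with $\xi_n=\sqrt n(R\hvt-r)$, $S_n=R\widehat KR'$ and
$S=RJ^{-1}R'$. The matrix $S$ is positive definite because $R$ has rank $m$.
\qed

\section*{References}

\begin{description}
\item Bernardo, J.M. and Rueda, R. (2002). Bayesian hypothesis testing: A
reference approach. \textit{International Statistical Review}, \textbf{70},
351--372.

\item Bickel, P.J. and Yahav, J.A. (1969). Some contributions to the asymptotic
theory of Bayes solutions. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie
und verwandte Gebiete}, \textbf{11}, 257--276.

\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales.
\textit{Proceedings of the American Mathematical Society}, \textbf{12},
788--792.

\item Chen, C.F. (1985). On asymptotic normality of limiting density functions
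with Bayesian implications. \textit{Journal of the Royal Statistical Society,
Series B}, \textbf{47}, 540--546.

\item Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical
estimation. \textit{Journal of Econometrics}, \textbf{115}, 293--346.

\item Dehaene, G. and Barthelm\'e, S. (2015). Bounding errors of
Expectation-Propagation. \textit{Advances in Neural Information Processing
Systems}, \textbf{28}. arXiv:1601.02387.

\item H\"ormander, L. (1983). \textit{The Analysis of Linear Partial
Differential Operators I}. Springer.

\item Johnson, R.A. (1970). Asymptotic expansions associated with posterior
distributions. \textit{Annals of Mathematical Statistics}, \textbf{41},
851--864.

\item Li, Y., Liu, X. and Yu, J. (2015). A Bayesian chi-squared test for
hypothesis testing. \textit{Journal of Econometrics}, \textbf{189}, 54--69.

\item Li, Y., Liu, X., Yu, J. and Zeng, T. (2018). A new Wald test for
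hypothesis testing based on MCMC outputs. arXiv:1801.00973.

\item Li, Y. and Yu, J. (2012). Bayesian hypothesis testing in latent variable
models. \textit{Journal of Econometrics}, \textbf{166}, 237--246.

\item Li, Y., Zeng, T. and Yu, J. (2014). A new approach to Bayesian hypothesis
testing. \textit{Journal of Econometrics}, \textbf{178}, 602--612.

\item Liu, X., Li, Y., Yu, J. and Zeng, T. (2022). Posterior-based Wald-type
statistics for hypothesis testing. \textit{Journal of Econometrics},
\textbf{230}, 83--113.

\item Miller, J.W. (2021). Asymptotic normality, concentration, and coverage of
generalized posteriors. \textit{Journal of Machine Learning Research},
\textbf{22}. arXiv:1907.09611.

\item Ranga Rao, R. (1962). Relations between weak and uniform convergence of
measures with applications. \textit{Annals of Mathematical Statistics},
\textbf{33}, 659--680.

\item Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems from
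Stein's method. arXiv:2609.37939.

\item Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation
in conditionally heteroscedastic time series: A stochastic recurrence equations
approach. \textit{Annals of Statistics}, \textbf{34}, 2449--2495.

\item Wald, A. (1949). Note on the consistency of the maximum likelihood
estimate. \textit{Annals of Mathematical Statistics}, \textbf{20}, 595--601.

\item Weng, R.C. and Tsai, W.C. (2008). Asymptotic posterior normality for
multiparameter problems. \textit{Journal of Statistical Planning and
Inference}, \textbf{138}, 4068--4080.

\item Woodroofe, M. (1992). Integrable expansions for posterior distributions
for one-parameter exponential families. \textit{Statistica Sinica}, \textbf{2},
91--111.
\end{description}

\end{document}
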